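# Few Multipliers for Many Pieces: Quadratic and Semidefinite Approximation of Separable Convex Programs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear approximation of accuracy ε to a convex function can require a number of inequalities that grows as a power of 1/ε, even with auxiliary variables. We show that O(log²(1/ε)) convex quadratic inequalities suffice for every Lipschitz convex function on a bounded interval, when linear equations and O(ε^{-1/2}) auxiliary variables are allowed. For smooth strongly convex functions on a box, with fixed dimension and condition number, O(log(1/ε)) inequalities suffice, and this is optimal up to a factor log log(1/ε). No polylogarithmic bound holds for nonsmooth functions of two variables.

For piecewise linear functions with N pieces and polynomially separated breakpoints and slopes, the representation is exact. Consequently any r ≥ N such functions have a joint semidefinite representation of order O(r log² N). In contrast, linear representations of some such families need at least cr√(N/log(rN)) − 2r inequalities. It also follows that semidefinite extension complexity is far from additive: a polygon that needs order N^{1/4} alone can need only O(log² N) per factor in a Cartesian power.

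## Introduction

Magnanti [13] develops nonlinear duality by replacing a program with linear programs on finer and finer grids and following their dual variables. His account ends with duals for sums Σ f_j(A^j x) of arbitrarily many convex terms. Each refinement of a grid adds inequalities, and with them multipliers and complementarity conditions. This raises three questions.

(1) How many inequalities does the approximation of one term require?

(2) Does the answer change if the inequalities may be convex quadratic?

(3) Must the cost be paid again for every term?

Our main result is that, for arbitrary Lipschitz convex terms in one variable, quadratic inequalities reduce the count exponentially. When there are many terms, a single semidefinite constraint can then describe them all at polylogarithmic cost per term. Linear inequalities permit no such sharing in the worst case.

The classical polyhedral approximation of a convex function of m variables has on the order of ε^{-m/2} pieces [3]. Ben-Tal and Nemirovski [2] obtained logarithmic dependence on ε for the second-order cone by exploiting its symmetry. For arbitrary data, counting arguments rule out such bounds. Some N-gons with polynomially bounded integer coordinates need Ω(√(N/log N)) linear inequalities [6], and generic N-gons need semidefinite order at least (2N)^{1/4} [9]. The known linear upper bounds include O(N^{2/3}) for all polygons [16] and 24√N for polygons inscribed in a circle [10]. A quadratic inequality in many variables escapes these counting arguments, and the problem is to make use of that freedom.

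Question (3) concerns Cartesian products. Linear extension complexity is additive when one factor is a pyramid [17]. Liu [12] recently found a polytope of extension complexity 40 whose square has extension complexity at most 79. We obtain an exponential reduction in the cost per factor for semidefinite representations, and a lower bound proportional to the number of factors for linear ones.

Several ingredients are borrowed. Representing a convex set by factoring its slacks is due to Yannakakis [18] and, for cones, to Gouveia, Parrilo and Thomas [7]. Treating near and distant slacks separately follows [10], [16]. Our use of dilated cells is the standard Macbeath-region argument; see [1]. Packing a Euclidean ball into a small matrix is also known; see [5], [11]. The linear lower bound builds on the rounding argument of Rothvoss [15]. The quadratic lower bound is a pigeonhole argument, in the spirit of Fawzi's obstruction to second-order cone representations [4].

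## Summary of Results

Section I defines the approximations and gives a condition under which many linear inequalities can be replaced by a few quadratic ones.

Section II.A verifies that condition by a telescoping decomposition of the Fenchel gap. Section II.B deduces the logarithmic bounds (Theorem 2). Section II.C gives joint semidefinite representations (Theorem 3) and the consequences for products of polygons.

Section III contains the lower bounds, first for linear inequalities (Theorem 4) and then for quadratic ones (Theorems 5 and 6). Section IV lists what remains open. A count of dyadic intervals is deferred to the appendix.

## I. Preliminaries

### A. Problem statement and notation

Let f_1, …, f_r be convex functions on compact boxes X_1, …, X_r, and put

$$E(\varepsilon)=\{(x,t): x_j\in X_j,\ t_j\ge f_j(x_j)+\varepsilon,\ j=1,\dots,r\}.$$

A *model of accuracy ε* is a finite system of constraints in (x,t) and auxiliary variables whose solution set projects onto a set K with

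$$E(\varepsilon)\subseteq K\subseteq E(0).$$

It is *exact* if ε = 0. Linear equations are always allowed.

A model is *linear* or *quadratic* if its other constraints are, respectively, linear or convex quadratic inequalities. Linear inequalities count as quadratic. Its *size* is the number of inequalities. A model is *semidefinite of order k* if its only other constraint is a k by k linear matrix inequality. The same terms apply to exact representations of polytopes as projections.

We consider three types of function, normalized by scaling.

**(A)** f is convex and 1-Lipschitz on a compact interval X ⊆ [−1,1].

**(B)** f is of type A and has N linear pieces. Each piece has length at least 1/Δ, and consecutive slopes differ by at least 1/Δ, where Δ ≥ 2.

**(C)** f is defined on R^m, both ‖x‖²/2 − f(x) and f(x) − ‖x‖²/(2κ) are convex, and X = [−1,1]^m.

Constants in bounds for type C depend on m and κ. All other constants are absolute.

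Let h be the conjugate of f, with the supremum taken over X for types A and B and over R^m for type C. The *Fenchel gap* is

$$S(x,\pi)=f(x)-\pi x+h(\pi)\ \ge 0\qquad(x\in X,\ \pi\in R^m).$$

A set Y of prices is *sufficient* if, for each x ∈ X, some π ∈ Y has S(x,π) = 0. For a box R, we write kR for the closed box obtained by dilating R by the factor k about its center.

### B. A linear system with sparse solutions

**Lemma 1:** Let Y be sufficient and let φ_1, …, φ_D be nonnegative functions on Y. Divide their indices into p groups. Suppose that for every x ∈ X there is a u ∈ [−1,1]^D, with at most one nonzero component in each group, such that

$$S(x,\pi)+\varepsilon=\sum_k(1-u_k)\varphi_k(\pi)\qquad\text{for all }\pi\in Y.\tag{1}$$

Then the following is a quadratic model of f of accuracy ε:

$$\begin{aligned}
&t-\pi x+h(\pi)=s+\sum_k(1-u_k)\varphi_k(\pi)&&(\pi\in Y),\\
&\sum_{k\in G}u_k^2\le1&&(G\text{ a group}),\\
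&x\in X,\quad s\ge0.
\end{aligned}\tag{2}$$

It has size p + 2m + 1 and D + 1 auxiliary variables, where m is the number of variables of f.

**Proof:** The equations are linear in finitely many unknowns, so finitely many of them imply the rest. In any solution every u_k ≤ 1. Hence t ≥ πx − h(π) on Y, and sufficiency gives t ≥ f(x).

Conversely, if t ≥ f(x) + ε, take u from (1) and s = t − f(x) − ε. The quadratic inequalities hold because each group contains at most one nonzero component. ///

The first half of the proof needs only the D linear inequalities u_k ≤ 1. Sparsity allows us to impose the p stronger inequalities in their place.

### C. Stability

Let I_0, I_1, … partition {1, …, r}, and consider the perturbed program

$$v(\theta)=\inf\Big\{\sum_{j\in I_0}f_j(A^jx):\ \sum_{j\in I_i}f_j(A^jx)\le b_i+\theta\ \ (i\ge1),\ \ A^jx\in X_j\Big\}.$$

As in [13], the program is *stable* if v(0) is finite and, for some M, v(0) − v(θ) ≤ Mθ for all θ ≥ 0.

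Replace each term by t_j − ε, and constrain the pairs (A^j x, t_j) by a model of accuracy ε. Let ṽ be the resulting value at θ = 0.

**Lemma 2:** If the program is stable, then v(0) − (M+1)rε ≤ ṽ ≤ v(0).

**Proof:** The choice t_j = f_j(A^j x) + ε gives the upper bound. Every solution of the model has t_j ≥ f_j(A^j x), so ṽ ≥ v(rε) − rε. Now apply stability. ///

## II. Construction of the Models

### A. Decomposition of the Fenchel gap

Let Y ⊂ R^m be a sufficient box, and let δ_j = 4^{-j}δ_0. Let 𝓡_0 = {Y}, 𝓡_1, …, 𝓡_J be nested finite partitions of Y into boxes. Boundary points are assigned consistently with the nesting. Estimates below extend to closures by continuity.

The *parent* of R ∈ 𝓡_j is the member of 𝓡_{j−1} containing it. Boxes at different levels are regarded as distinct even when they are equal as sets. We use two conditions.

**(G1)** S ≤ 40δ_0 on X × Y. For each R ∈ 𝓡_j there is an affine function a_R with 0 ≤ h − a_R ≤ δ_j on 4R.

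**(G2)** Each 𝓡_j can be colored with χ colors so that, for every x ∈ X, the boxes throughout which S(x,·) ≤ 160δ_j have different colors.

**Theorem 1:** Under G1 and G2, the hypothesis of Lemma 1 holds with ε = δ_J and

$$p\le 2^{m+1}(J+1)\chi,\qquad D\le 2^{m+2}\sum_{j=0}^J|\mathcal R_j|.$$

If Y_0 ⊆ Y is sufficient and each box of 𝓡_J contains at most one of its points, then the hypothesis holds on Y_0 with ε = 0 and the same bounds.

**Proof:** For R ∈ 𝓡_j consider the parallelepiped

$$P_R=\{(\pi,\eta):\pi\in\bar R,\ \ 0\le\eta-a_R(\pi)\le\delta_j\}.$$

Number its 2^{m+1} vertices. For π ∈ R, write (π,h(π)) as a convex combination of these vertices z, with weights w_{R,z}(π). Set the weights to zero outside R. They do not depend on x.

The function Ŝ(x;π,η) = f(x) − πx + η is affine in (π,η). Therefore

$$S(x,\pi)=\sum_z w_{R,z}(\pi)\,\hat S(x;z)\qquad(\pi\in R).\tag{3}$$

Fix x, and put U_R(π) = f(x) − πx + a_R(π) + δ_j. By G1,

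$$0\le S(x,\pi)\le U_R(\pi)\le S(x,\pi)+\delta_j\qquad(\pi\in4R).\tag{4}$$

Let c_R be the center of R. Since U_R is affine and nonnegative on 4R,

$$\tfrac34U_R(c_R)\le U_R(\pi)\le\tfrac54U_R(c_R)\qquad(\pi\in R).\tag{5}$$

We also have U_R − δ_j ≤ Ŝ ≤ U_R on P_R.

Call the box at level 0 *active*. For j ≥ 1, call R ∈ 𝓡_j active if its parent is active and U_R(c_R) ≤ 32δ_j. By G1, (4) and (5), S(x,·) ≤ 40δ_j on every active box of level j. Define

$$T_j(\pi)=\begin{cases}S(x,\pi)&\text{on active boxes of level }j,\\ 23\delta_j&\text{elsewhere.}\end{cases}$$

Then T_0 = S(x,·), so

$$S(x,\cdot)=\sum_{j=1}^J(T_{j-1}-T_j)+T_J.\tag{6}$$

We claim that on each R ∈ 𝓡_j with j ≥ 1,

$$T_{j-1}-T_j=\sum_z(1-u_{R,z})\,69\delta_j\,w_{R,z},\qquad |u_{R,z}|\le1,\tag{7}$$

where u_{R,z} = 0 unless the parent of R is active. There are three cases.

(i) The parent is inactive. Then R is inactive, and the difference is 92δ_j − 23δ_j = 69δ_j. Take u_{R,z} = 0.

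(ii) R is active. The difference is zero. Take u_{R,z} = 1.

(iii) The parent is active and R is not. By (5), U_R ≥ 24δ_j on R. By (4) and the activity of the parent, U_R ≤ 161δ_j on R. Thus

$$0\le\hat S(x;z)-23\delta_j\le138\delta_j$$

at every vertex z. Since the difference is S − 23δ_j, equation (3) gives (7).

It remains to represent T_J. On an inactive box, T_J + δ_J = 24δ_J. On an active box, the vertex values Ŝ(x;z) + δ_J lie in [0, 42δ_J]. Hence, on each R ∈ 𝓡_J,

$$T_J+\delta_J=\sum_z(1-u'_{R,z})\,24\delta_J\,w_{R,z},\qquad|u'_{R,z}|\le1,\tag{8}$$

where u′_{R,z} = 0 unless R is active.

Equations (6)–(8) give (1). Group the indices in (7) by level, color and vertex number, and those in (8) by color and vertex number. A box of level j carrying a nonzero coefficient satisfies S(x,·) ≤ 160δ_j throughout. By G2, each group has at most one nonzero coefficient. The bounds on p and D follow.

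For the last assertion, restrict all functions to Y_0. In place of (8), use 23δ_J times the indicator of each point of Y_0, grouped by the color of its box. These functions represent T_J itself in the required form, because T_J equals 23δ_J on inactive boxes and lies in [0, 40δ_J] on active ones. ///

### B. Quadratic models

**Theorem 2:** Let 0 < ε ≤ 1/2. Every function of type A, B or C has a quadratic model of the form (2) with the following parameters.

| Type | Accuracy | Inequalities | Auxiliary variables |
|---|---|---|---|
| A | ε | O(log²(1/ε)) | O(ε^{-1/2}) |
| B | exact | O(log² Δ) | O(N log² Δ) |
| C | ε | O(log(1/ε)) | O(ε^{-m/2}) |

**Proof:** *Type A.* The interval Y = [−1,1] is sufficient, and S ≤ 4 on X × Y. The conjugate h is 1-Lipschitz, so its second derivative is a nonnegative measure ν of mass at most 2.

Call a dyadic subinterval R of Y *δ-flat* if

$$2|R|\,\nu(4R)\le\delta.$$

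On 4R, the function h then exceeds a supporting line at c_R by at most δ. The halves of a flat interval are flat, and every dyadic interval of length at most δ/4 is flat.

Take δ_0 = 8 and let 𝓡_j consist of the maximal δ_j-flat intervals. These are nested partitions with 𝓡_0 = {Y}, and they satisfy G1. The appendix shows that |𝓡_j| = O(δ_j^{-1/2}) and that G2 holds with χ = O(J+1). Apply Theorem 1 with the least J for which δ_J ≤ ε.

*Type B.* Use the same partitions, and let Y_0 be the set of slopes of f. The measure ν has an atom at each slope, with mass equal to the length of the corresponding piece. If δ_J < Δ^{-2}, no δ_J-flat interval contains two slopes. Thus the exact part of Theorem 1 applies with J = O(log Δ). The appendix gives |𝓡_j| = O(N(j+1)).

*Type C.* Subtracting an affine function, we may assume ∇f(0) = 0. Then Y = [−m,m]^m is sufficient. The standard conjugacy between smoothness and strong convexity gives

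$$\tfrac12\|\pi-\pi'\|^2\le h(\pi)-h(\pi')-(\pi-\pi')\nabla h(\pi')\le\tfrac\kappa2\|\pi-\pi'\|^2.\tag{9}$$

For π′ = ∇f(x), the middle expression is S(x,π).

Divide Y into 2^{mj} equal cubes at level j. With δ_0 = 8κm³, the upper bound in (9) gives G1, using the tangent planes at the centers. The lower bound places {π : S(x,π) ≤ 160δ_j} in a ball whose radius is a fixed multiple of the side length. Coloring cubes by their integer coordinates modulo a sufficiently large constant gives G2 with χ = O(1). Apply Theorem 1 as for type A. ///

**Remark 1:** For types A and C, the number of auxiliary variables has the same order as the number of points in the classical grid. The reduction is in the number of inequalities, and hence of sign-constrained multipliers in the saddlepoint dual.

### C. Many terms

**Lemma 3:** The Cartesian product of p Euclidean unit balls of total dimension D has an exact semidefinite representation of order at most p + 2√D + 1.

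**Proof:** Put q = ⌈√D⌉. Cut each of the p vectors into columns of length q, padding with zeros. Assemble these columns, of which there are at most p + D/q, into a matrix W. Introduce a symmetric matrix variable H and require

$$\begin{pmatrix}I_q&W\\W^{T}&H\end{pmatrix}\succeq0.$$

Require also that the diagonal entries of H belonging to each original vector sum to one.

The matrix inequality is equivalent to H ⪰ WᵀW, so each vector has norm at most one. Conversely, vectors of norm at most one admit a suitable H, obtained by adding a nonnegative diagonal matrix to WᵀW. ///

**Theorem 3:** Let f_1, …, f_r be functions of one type, with a common Δ for type B and common m and κ for type C. Let 0 < ε ≤ 1/2. There is a joint semidefinite model with the following parameters.

| Type | Accuracy | Order |
|---|---|---|
| A | ε | O(r log²(1/ε) + √r · ε^{-1/4}) |
| B, with N_j pieces in f_j | exact | O(r log² Δ + (Σ N_j)^{1/2} log Δ) |
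| C | ε | O(r log(1/ε) + √r · ε^{-m/4}) |

**Proof:** Apply Lemma 3 at once to all the balls in the r models of Theorem 2. Add the (2m+1)r remaining linear inequalities as diagonal blocks. ///

For type A, the order per term is therefore O(log²(1/ε)) as soon as r ≥ ε^{-1/2}, however different the functions may be. Lemma 2 transfers the accuracy to the value of any stable program formed from them.

**Corollary 3.1:** Let r convex polygons have integer vertices in [0,Δ]², where Δ ≥ 2, and have n vertices in all. Their Cartesian product has an exact semidefinite representation of order O(r log² Δ + √n log Δ).

**Proof:** Each polygon is the intersection of the epigraph of a convex function and the hypograph of a concave one. Divide the horizontal coordinate by Δ and the vertical coordinate by Δ². Up to sign, both functions are then of type B with parameter Δ³. ///

Every d-dimensional polytope requires semidefinite order at least d + 1 [8]. Thus Corollary 3.1 is optimal up to O(log² Δ) whenever n ≤ r².

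**Corollary 3.2:** For every N ≥ 3 there is an N-gon P that requires semidefinite order at least (2N)^{1/4}, although P^r has a representation of order O(r log² N) for every r ≥ N.

**Proof:** Perturb the points (a/N, a²/(2N²)), a = 1, …, N, slightly, so that their 2N coordinates are algebraically independent over the rationals. Let P be their convex hull. By [9], a polygon with such coordinates requires order at least (2N)^{1/4}.

The lower boundary of P is of type B with Δ = 2N, and its upper boundary is one edge. Apply Theorem 3 and add r linear inequalities. ///

## III. Lower Bounds

### A. Linear models

For N ≥ 2 and σ ∈ {0,1}^N, put x^a = a/N and π^b = b/N for a,b = 1, …, N. Define

$$h_b=\frac{2b^2+\sigma_b}{4N^2},\qquad f_\sigma(x)=\max_b\,(\pi^bx-h_b)\quad(0\le x\le1).$$

The maximum at x^a is attained at b = a. Consequently h(π^b) = h_b, and

$$S^\sigma_{ab}:=S(x^a,\pi^b)=\frac{2(a-b)^2+\sigma_b-\sigma_a}{4N^2}\in[0,1].$$

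The b-th breakpoint is within 1/(4N) of (b + 1/2)/N. Hence f_σ is of type B with Δ = 4N.

**Lemma 4:** There is a constant c > 0 with the following property. For every r ≥ 1 and N ≥ 2, one can choose σ^1, …, σ^r so that, whenever nonnegative vectors u(**a**), v(i,b) ∈ R^k satisfy

$$\big|u(\mathbf a)\cdot v(i,b)-S^{\sigma^i}_{a_ib}\big|\le(rN)^{-20}\tag{10}$$

for all **a** ∈ {1, …, N}^r and all i and b, we have

$$k+r\ge c\,r\sqrt{N/\log(rN)}.$$

**Proof:** Let k be the least dimension in which (10) can be satisfied for every choice of σ = (σ^1, …, σ^r). It suffices to bound this k from below. We have k ≥ 1, and taking the v(i,b) to be unit vectors shows that k ≤ rN. Put τ = (rN)^{-10}.

Fix σ and a solution of (10). Rescale each coordinate so that its maximum over the u(**a**) is one. If that coordinate is always zero, set it to zero in every v as well. All entries of the v(i,b) are now at most 2.

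*Making the vectors sparse.* Begin with empty sets I and Z. Suppose that, for some i ∉ I and some b, more than 2k/r entries of v(i,b) outside Z are at least τ. Add their positions to Z, add i to I, and fix a_i = b. Repeat as long as possible. The process stops with |I| < r/2.

Call **a** *admissible* if it has these fixed components. Since S_{bb} = 0, inequality (10) shows that the entries of u(**a**) in Z are at most τ for admissible **a**.

For i ∉ I, form v′(i,b) by setting the entries in Z to zero and rounding the others down to multiples of τ. This vector has at most 2k/r nonzero entries. For admissible **a**, the error in (10) becomes at most τ² + 2kτ ≤ 3kτ.

*Recording a basis.* Let e_i be the i-th unit vector of R^r, and write h^i_b for the constants of f_{σ^i}. For i ∉ I and admissible **a**, put

$$V(i,b)=\big(v'(i,b),\,-e_i,\ \pi^be_i,\,-h^i_b\big),$$

$$U(\mathbf a)=\big(u(\mathbf a),\ (f_{\sigma^j}(x^{a_j}))_j,\ (x^{a_j})_j,\ 1\big).$$

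Then |U·V| ≤ 3kτ. Among the V(i,b), choose a basis of their span having maximum volume. It has at most k + 2r + 1 ≤ 3rN members. By Cramer's rule, every V(i,b) is a combination of them with coefficients in [−1,1].

The *record* of σ consists of I, the strings σ^i for i ∈ I, and this basis.

*The record determines σ.* Suppose σ̃ has the same record, and let Ṽ denote its vectors. For **a** admissible for σ, expansion in the common basis gives

$$|U(\mathbf a)\cdot\tilde V(i,b)|\le 9(rN)^2\tau<\frac1{4N^2}.$$

For i ∉ I we may take a_i = b. The inner product is then

$$u(\mathbf a)\cdot\tilde v'(i,b)-\frac{\tilde\sigma^i_b-\sigma^i_b}{4N^2}.$$

Its first term is nonnegative, so σ̃^i_b ≥ σ^i_b. By symmetry, σ̃ = σ.

*Counting.* A basis vector is specified by i, b, one bit, and the positions and values of at most 2k/r entries. This takes O((1 + k/r) log(rN)) bits. There are 2^{rN} different records, so

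$$rN\le r+\frac{rN}{2}+O\!\left(\frac{(k+r)^2}{r}\log(rN)\right).$$

The assertion follows. ///

**Theorem 4:** For every r ≥ 1 and N ≥ 2 there are r functions of type B, each with N pieces and Δ = 4N, for which every joint linear model of accuracy at most (rN)^{-20} has size at least

$$c\,r\sqrt{N/\log(rN)}-2r.$$

**Proof:** Take the functions from Lemma 4 and a model of accuracy ε ≤ (rN)^{-20} with k inequalities. The function t_i − π^b x_i + h^i_b is nonnegative on its solution set. By linear programming duality, it equals there a nonnegative combination of the constant 1 and the k slacks.

Evaluate these identities at solutions lying over x_i = x^{a_i}, t_i = f_{σ^i}(x^{a_i}) + ε. This gives (10) in dimension k + 1. ///

For r = N, these functions need Ω(N^{3/2}/√log N) linear inequalities, but have an exact semidefinite model of order O(N log² N). For r = 1, the theorem shows that linear models of type A functions can need a power of 1/ε.

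### B. Quadratic models

We use Slater's theorem in the following form [14, Theorem 28.2]. Suppose an affine function ℓ is nonnegative wherever finitely many convex inequalities q ≤ 0 hold on an affine space, and some point satisfies all of them strictly. Then ℓ + λq ≥ 0 on the whole space for some λ ≥ 0.

**Lemma 5:** Let a convex function f, with Fenchel gap S, have a quadratic model of size p and accuracy ε ≤ 1. Take n points x^a ∈ X and prices π^b such that S_{ab} := S(x^a,π^b) ≤ 4. There are vectors

$$\lambda^b\in[0,5]^p,\qquad s^a\in[0,n]^p,\qquad d^{aa'}=d^{a'a}\in[0,2n]^p$$

such that, whenever S_{a′b} = 0,

$$\lambda^bs^{a'}\le\varepsilon,\qquad\big|S_{ab}-\lambda^b(d^{aa'}+s^a)\big|\le7\sqrt\varepsilon\quad\text{for all }a.\tag{11}$$

**Proof:** Write the inequalities as q_l ≤ 0. Choose solutions z^a lying over (x^a, f(x^a) + ε). Work in their affine hull, where all equations of the model hold, and let z̄ be their average.

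If q_l(z̄) = 0, convexity forces q_l to vanish on the convex hull of the z^a, and hence on their affine hull. Discard such constraints and assign them zero components. Scale the others so that q_l(z̄) = −1.

Put s^a = −q(z^a) and

$$d^{aa'}=2q(z^a)+2q(z^{a'})-4q\big((z^a+z^{a'})/2\big).$$

Thus d^{aa′} is the purely quadratic part of q evaluated at z^a − z^{a′}. Each −q_l is concave, is nonnegative on the convex hull, and equals one at z̄. It is therefore at most n at each z^a, and at most n/2 at the midpoint of z^a and z^{a′} when a ≠ a′. This gives the bounds on s and d.

Slater's theorem supplies λ^b ≥ 0 such that

$$F_b(z)=t-\pi^bx+h(\pi^b)+\lambda^bq(z)\ge0$$

on the affine hull. Evaluation at z̄, as in [13, Corollary 1.2], bounds the sum of the components of λ^b by 5. Evaluation at z^a gives

$$S_{ab}+\varepsilon=F_b(z^a)+\lambda^bs^a.\tag{12}$$

If S_{a′b} = 0, both F_b(z^{a′}) and λ^b s^{a′} are at most ε.

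A nonnegative quadratic function is the squared norm of an affine map. Write F_b = ‖H‖². Then λ^b d^{aa′} = ‖H(z^a) − H(z^{a′})‖², which differs from F_b(z^a) by at most 2√(5ε) + ε. Together with (12), this proves (11). ///

**Theorem 5:** For every m there is a function of type C, with κ = 2, whose quadratic models of accuracy ε have size

$$\Omega\!\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)\qquad(\varepsilon\to0).$$

For m = 1, the function is also of type A.

**Proof:** It suffices to treat m = 1. In higher dimensions, add x_i²/2 for each further variable and restrict a model to the first axis.

Construct a Cantor set in [0,1] by repeatedly retaining the first and last hundredth of each interval. Set f″ = 1/2 on the left half of every deleted gap and f″ = 1 elsewhere, with f(0) = f′(0) = 0.

Let k be the largest integer with 100^{-2k} ≥ ε^{1/4}. Let x^1 < … < x^n be the left endpoints of the n = 2^k intervals retained at stage k, and put π^a = f′(x^a). Then S_{aa} = 0, and for a < b,

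$$S_{ab}=\int_{x^a}^{x^b}(y-x^a)f''(y)\,dy,\qquad S_{ba}=\int_{x^a}^{x^b}(x^b-y)f''(y)\,dy.$$

Let ℓ be the length of the last retained interval containing both points. Integrating over its deleted gap for the first bound, and over the whole interval for the second, gives

$$S_{ab}\ge\tfrac7{16}(0.98\,\ell)^2\ge0.42\,\ell^2,\qquad S_{ba}\le\big(\tfrac5{16}+\tfrac1{200}\big)\ell^2\le0.32\,\ell^2.$$

Consequently

$$S_{ab}-\tfrac54S_{ba}\ge0.02\,\varepsilon^{1/4}.\tag{13}$$

Apply Lemma 5 to a model of size p ≥ 1, and put τ = ε/(pn). Divide [0,5] into [0,τ] and O(log(pn/ε)) further intervals whose endpoints have ratio at most 5/4.

Suppose that a < b and that corresponding components of λ^a and λ^b always lie in the same interval. Then λ^b ≤ (5/4)λ^a + τ componentwise. Using (11) first for the price π^b and then for π^a, we obtain

$$S_{ab}\le\tfrac54\lambda^a(d^{ab}+s^a)+3\varepsilon+7\sqrt\varepsilon\le\tfrac54S_{ba}+20\sqrt\varepsilon.$$

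For small ε this contradicts (13). Therefore n ≤ (C log(pn/ε))^p for an absolute constant C.

Now log n is of order log(1/ε). If p ≥ log(1/ε), there is nothing to prove. Otherwise, taking logarithms gives the result. ///

**Theorem 6:** For every sufficiently small ε there is a convex 2-Lipschitz function on [−1,1]² whose quadratic models of accuracy ε have size at least ε^{-1/100}.

**Proof:** Let N = ⌊(7√ε)^{-1/20}⌋, and choose σ by Lemma 4 with r = 1. Put

$$g(x_0,x)=\max_b\,(\pi^bx-h_bx_0).$$

At the price (−h_b, π^b), the Fenchel gap of g is S^σ_{ab} at the point (1,x^a), and is zero at the origin.

Apply Lemma 5 with a′ denoting the origin. For a model of size p, the vectors u(a) = d^{aa′} + s^a and v(b) = λ^b satisfy (10). Hence p + 1 ≥ c√(N/log N). Since N is of order ε^{-1/40}, the bound follows. ///

## IV. Concluding Remarks

The results concern numbers of inequalities and orders of matrix constraints. The models retain many variables and equations, and no improvement in running time is claimed.

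Three gaps remain. For type C, Theorems 2 and 5 differ by a factor log log(1/ε), and for type A by a further factor log(1/ε). Corollary 3.1 is shown to be nearly optimal only when the number of polygons is at least their average number of vertices. Finally, the exact results depend on the separation parameter Δ, and we do not know whether that dependence can be removed.

The proof of Theorem 6 uses the fact that a convex quadratic inequality has a constant Hessian. It does not apply to general second-order cone constraints. We leave open how many of those are needed for arbitrary convex functions of two variables.

## APPENDIX

We use the notation of the proof of Theorem 2 for types A and B.

**Lemma:** |𝓡_j| = O(δ_j^{-1/2}). If ν is supported on N points, then also |𝓡_j| = O(N(j+1)). Condition G2 holds with χ = O(J+1).

**Proof:** Write δ = δ_j. The dyadic intervals that are not δ-flat are the internal nodes of a binary tree whose leaves form 𝓡_j. Their number is therefore |𝓡_j| − 1. Their lengths exceed δ/4, so only O(j+1) lengths occur.

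A nonflat interval R of length ℓ has ν(4R) > δ/(2ℓ). Each point belongs to 4R for at most five dyadic intervals R of that length. Thus there are at most

$$\min(2/\ell,\ 20\ell/\delta)$$

nonflat intervals of length ℓ. Summing over dyadic ℓ proves the first bound. If ν is supported on N points, there are at most 5N of each length, which proves the second.

Fix x, and consider the interval I = {π ∈ Y : S(x,π) ≤ 160δ}. Unless 𝓡_j = {Y}, every member of 𝓡_j contained in I is half of a nonflat interval meeting I. We count these nonflat intervals R for each length ℓ.

At most 14 of them fail to satisfy 6R ⊆ I, since 6R must then contain an endpoint of I. For the others, 4R lies in the set I_ℓ of points of I at distance at least ℓ from its endpoints. On I_ℓ, the one-sided slopes of the convex function S(x,·) have absolute value at most 160δ/ℓ. Hence ν(I_ℓ) ≤ 320δ/ℓ, and there are at most 3200 such intervals.

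It follows that I contains O(j+1) members of 𝓡_j. They are consecutive. Numbering 𝓡_j from left to right and coloring modulo a suitable χ = O(J+1) proves G2. ///
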